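# Beyond the Nearest Sensor in Kalman Filtering of Single-Input Networks: Dominators, Complexity and Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a network with one stochastic input and noiseless sensors, Ye, Roy and Sundaram expressed the steady-state Kalman filtering error through the distance from the input to the nearest sensor. We ask what becomes of this rule when the initial state is uncertain, or when the sensor noise is small but positive. On undirected diffusion networks, it survives for all weights if and only if the graph is a tree. We then find the rule that replaces it. For almost all diffusion weights, the error is determined by that distance together with the nearest common dominator of the sensors. Consequently two sensors suffice, and $2F+2$ suffice against the removal of any $F$ of them. Placement, attack and unit-cost resilient placement are then tractable, whereas resilient placement with general costs is strongly NP-hard. For arbitrary diffusion weights, a single input already makes placement NP-hard to approximate within exponential factors, attack NP-hard, and resilient placement $\Sigma_2^p$-hard.

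## I. Introduction

Choosing sensors to minimize the steady-state error of a Kalman filter is intractable in general [2], [3], so it is important to know which systems admit exact algorithms. Ye, Roy and Sundaram [1] proposed one such class: networks $x[k+1]=Ax[k]+Bw[k]$ with a single input node and noiseless sensors. For a unit-variance input, they gave the steady-state a posteriori error covariance as

$$\sum_{m=0}^{\zeta-1}A^mBB^T(A^T)^m, \tag{1}$$

where $\zeta$ is the distance from the input to the nearest sensor. From (1) they derived polynomial-time algorithms for Graph-based Kalman Filtering Sensor Placement (GKFSP) and Sensor Attack (GKFSA). They also derived a pseudo-polynomial-time algorithm for the resilient problem (RGKFSP).

Formula (1) is correct when the initial state is known exactly, since the nearest sensor then reveals the past inputs one after another. This inversion can be unstable, however. The proof in [1] relies on the Riccati equation having only one positive semi-definite solution, which may fail without measurement noise. In fact, (1) can be a repelling fixed point of the Riccati recursion (Example 1).

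We therefore ask: *which feature of the graph determines the error when the initial state is uncertain or the sensors are only nearly perfect, and does a single input still make sensor placement easy?* We answer this for diffusion networks, that is, for irreducible row-stochastic $A$. These satisfy all the assumptions of [1].

### Contributions

First, we show that for almost all weights the error depends only on $\zeta$ and on the last node that every path from the input to the sensors must visit (Theorem 1). We also determine the undirected graphs on which (1) always holds (Theorem 2). Second, we prove the sharp bounds of $2$ and $2F+2$ on the number of sensors needed. Third, we obtain the following classification (Theorems 3–6).

| Problem | Generic weights | Arbitrary weights |
|---|---|---|
| GKFSP | polynomial | NP-hard within $2^{n^\gamma}$, for every $\gamma$ |
| GKFSA | polynomial | NP-hard |
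| RGKFSP | polynomial for unit costs; strongly NP-hard in general | $\Sigma_2^p$-hard |

Here "generic" means regular in the sense of Definition 2, and Remark 1 specifies the model of computation. All hardness results hold for symmetric $A$. Section VI treats positive sensor noise.

### Related work

For general systems, [3] rules out constant-factor approximation of sensor selection and attack; see also the survey [4]. Non-constant ratios and resilient selection are listed in [3] as open directions. Our lower bounds need only one input, node measurements and undirected diffusion.

It is classical that nonminimum-phase zeros limit filtering accuracy as the noise vanishes [5]–[7]. Lemma 1 is a form of this fact, and we prove it only for completeness. Abad Torres and Roy [8] related network zeros to paths: a unique path favors minimum phase, while a short weak path beside a long strong one can destroy it. This mechanism underlies Theorem 2(b) and our gadgets. Placement aimed at minimum-phase channels is studied in [9].

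Generic zeros of structured systems are counted in [10], and unstructured tall systems are generically zero-free [11]. Theorem 1 identifies which unstable zeros persist when the weights are tied by row sums and symmetry. Factoring a transfer function through a node cutset is used for detection in [12]. We are not aware of earlier work on the consequences of these zeros for the problems of [1].

### Notation and terminology

We write $\mathbf e_i$ for the $i$th unit vector and $\mathbb D$ for the open unit disk. The principal submatrix of $A$ on a node set $U$ is $A[U]$. For a cost vector $f$, let $f(S)=\sum_{v\in S}f_v$. Paths have no repeated nodes.

## II. Problem Formulation

The graph of $A\in\mathbb R^{n\times n}$ has an edge from $j$ to $i$ when $A_{ij}\ne0$. For an input node $s$ and a sensor set $S$, consider

$$x[k+1]=Ax[k]+Bw[k],\qquad y_j[k]=x_j[k]+v_j[k]\quad(j\in S), \tag{2}$$

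where $B=\mathbf e_s$. The white noises $w$ and $v$ have covariances $1$ and $V$, and $x[0]$ has covariance $\Pi_0$. The three are uncorrelated.

**Assumption 1.** The matrix $A$ is row-stochastic and irreducible.

By Perron–Frobenius theory [13], every proper principal submatrix of $A$ is stable. So is any matrix obtained by zeroing a row or a column of $A$. Hence (2) is stabilizable, and it is detectable whenever $S\neq\emptyset$.

For $V=\varepsilon I$ with $\varepsilon>0$, the a posteriori covariance $\Sigma_{k/k}$ therefore has a limit $\Sigma^*_\varepsilon(S)$ independent of $\Pi_0$ [14]. Define

$$\Sigma^*(S)=\lim_{\varepsilon\downarrow0}\Sigma^*_\varepsilon(S),\qquad J(S)=\operatorname{trace}\Sigma^*(S),\qquad J(\emptyset)=\infty.$$

Lemma 1 shows that $\Sigma^*(S)$ is also the steady state for $V=0$ and every $\Pi_0\succ0$.

Given placement costs $h$, attack costs $f$, and budgets $H$ and $F$, all nonnegative integers, we study the three problems of [1].

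**Problem 1 (GKFSP).** Minimize $J(S)$ subject to $h(S)\le H$.

**Problem 2 (GKFSA).** Given $S$, maximize $J(S\setminus R)$ over $R\subseteq S$ with $f(R)\le F$.

**Problem 3 (RGKFSP).** Minimize the optimal value of Problem 2 over all $S$ with $h(S)\le H$.

A node is *affordable* if $h_v\le H$. Let $l(v)$ be the distance from $s$ to $v$, and let $\zeta(S)=\min_{v\in S}l(v)$.

**Definition 1.** A node $d$ *dominates* $v$ if every path from $s$ to $v$ contains $d$. The set of nodes dominated by $d$, including $d$, is denoted $D(d)$.

Domination is the ancestor relation of a tree rooted at $s$, computable in polynomial time [15]. We write $d(S)$ for the lowest common ancestor of $S$ in this *dominator tree*. For each $a\in S$ there is $b\in S$ with $d(\{a,b\})=d(S)$: choose $b$ so that $d(\{a,b\})$ is as high as possible.

## III. Solving the GKFSP and GKFSA Problems

Let $G(\lambda)=(I-\lambda A)^{-1}B$ and $\chi(\lambda)=\det(I-\lambda A)$. The path expansion of a cofactor gives

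$$\chi(\lambda)G_v(\lambda)=\sum_{P}\lambda^{|P|}\operatorname{wt}(P)\det(I-\lambda A[P^c]). \tag{3}$$

The sum runs over paths $P$ from $s$ to $v$. Here $|P|$ is the length, $\operatorname{wt}(P)$ is the product of the edge weights, and $P^c$ is the set of nodes off $P$.

The function $G_v$ vanishes at $0$ to order exactly $l(v)$. Let $q_S$ be the monic polynomial whose zeros, with multiplicity, are the common zeros of $\{G_j:j\in S\}$ in $\mathbb D\setminus\{0\}$. Put $p_S=\lambda^{\zeta(S)}q_S$ and $q_v=q_{\{v\}}$. By (3), $q_s=1$ and $\deg p_S\le n-1$.

For a real monic polynomial $p$ with zeros $a_1,\dots,a_k\in\mathbb D$, define the Takenaka–Malmquist functions [16] and an associated matrix by

$$\varphi_m(\lambda)=\frac{\sqrt{1-|a_m|^2}}{1-\bar a_m\lambda}\prod_{i<m}\frac{\lambda-a_i}{1-\bar a_i\lambda},\qquad
\Gamma(p)=\sum_{m=1}^k\varphi_m(A)BB^T\varphi_m(A)^*. \tag{4}$$

The $\varphi_m$ form an orthonormal basis of $\mathcal K_p=\mathcal H^2\ominus p\mathcal H^2$, where $\mathcal H^2$ is the Hardy space of $\mathbb D$. Thus $\Gamma(p)$ is real and independent of the order of the zeros. Moreover, $\Gamma(p)\preceq\Gamma(p')$ whenever $p$ divides $p'$. Formula (1) is $\Gamma(\lambda^\zeta)$.

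The following lemma is proved in the appendix.

**Lemma 1.** For $S\ne\emptyset$, we have $\Sigma^*(S)=\Gamma(p_S)$. If $V=0$ and $\Pi_0\succ0$, then $\Sigma_{k/k}\to\Gamma(p_S)$.

The a priori covariance is $A\Gamma(p_S)A^T+BB^T=\Gamma(\lambda p_S)$. All results below hold for it too, with the thresholds in the reductions increased by one.

**Example 1.** Take nodes $s,v_1,\dots,v_m,j$ with $m\ge2$, and dynamics

$$x_s^+=x_j+w,\qquad x_{v_1}^+=x_s,\qquad x_{v_{i+1}}^+=x_{v_i},\qquad x_j^+=\tfrac13x_s+\tfrac23x_{v_m}.$$

With one noiseless sensor at $j$, $m$ Riccati steps send $\operatorname{diag}(1,\pi I_m,0)$ to $\operatorname{diag}(1,\frac{4\pi}{1+4\pi}I_m,0)$. Formula (1) is the repelling fixed point $\pi=0$. Every $\pi>0$ is attracted to $3/4$, in agreement with $p_{\{j\}}=\lambda(\lambda^m+\frac12)$. We obtain

$$J(\{j\})=1+\tfrac{3m}4,\qquad J(\{v_2\})=\tfrac{19}9,\qquad J(\{j,v_2\})=1.$$

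The sensor at distance one is worse than the sensor at distance two by a factor of order $n$, and the pair is better than either.

**Definition 2.** The matrix $A$ is *regular* if $q_S=q_{d(S)}$ for every nonempty $S$.

We consider two families $\mathcal A$ of weights, each an open subset of its affine hull:

- (i) all row-stochastic matrices with a given strongly connected graph;
- (ii) all symmetric stochastic matrices with positive diagonal and a given connected undirected graph.

Our main structural result is the following.

**Theorem 1.**

(a) If $d$ dominates every node of $S$, then $q_d$ divides $q_S$.

(b) In either family, the matrices that are not regular lie in a proper algebraic subset, and hence have measure zero.

*Proof.* (a) Let $U=D(d)\setminus\{d\}$. Then $s\notin U$, and all in-neighbors of $U$ lie in $D(d)$. The rows of $(I-\lambda A)G=B$ indexed by $U$ give

$$G_u=R_uG_d\quad(u\in U),\qquad R(\lambda)=\lambda(I-\lambda A[U])^{-1}A_{U,d}. \tag{5}$$

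Since $R$ is analytic in $\mathbb D$, the claim follows.

(b) Choose $a,b\in S$ with $d(\{a,b\})=d(S)=d$. By (a), $q_d\mid q_S\mid q_{\{a,b\}}$. These polynomials coincide if $d\in\{a,b\}$. Otherwise, they coincide unless $R_a$ and $R_b$ have a common zero $\lambda_0\in\mathbb D\setminus\{0\}$. We show that this is exceptional.

There are paths from $d$ to $a$ and to $b$ that share only $d$. If not, Menger's theorem gives a node $d'\neq d$ on all paths from $d$ to $\{a,b\}$. This node dominates both $a$ and $b$ and has $l(d')>l(d)$, contradicting $d=d(\{a,b\})$. Both paths lie in $D(d)$, because a node outside $D(d)$ would give a route from $s$ to $a$ or $b$ avoiding $d$.

Suppose $\lambda_0$ exists. Set $z=1/\lambda_0$, $x_d=1$, $x_u=R_u(\lambda_0)$ on $U$, and $x=0$ elsewhere. Let $X=\{u\in U:x_u\ne0\}$. Let $u_1$ and $u_2$ be the first nodes of the two paths at which $x$ vanishes. They are distinct, and each $u_i$ has an in-neighbor $v_i\in X\cup\{d\}$. With $N=X\cup\{u_1,u_2\}$, we have

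$$(Ax)_u=zx_u\qquad(u\in N). \tag{6}$$

There are finitely many choices of $(d,X,u_1,u_2,v_1,v_2)$, so fix one. Let $A$ range over the complexified affine hull of $\mathcal A$, of dimension $M$. Let $z$ range over the nonzero complex numbers that are not roots of unity of order at most $n$. Let $x$ range over the vectors with support $X\cup\{d\}$ and $x_d=1$.

Partition the solutions $(z,x,A)$ of (6) into finitely many constructible sets, according to which coordinates of $x$ are equal. We claim that each piece has an integer $r$ with two properties:

1. As an affine system in $A$, (6) has rank $|X|+2-r$.
2. For each $z$, solvability imposes $r$ independent affine conditions on $(x_u)_{u\in X}$.

*Family (i).* The rows of $A$ vary independently. Equation $u$ restricts row $u$ unless $x$ is constant on the in-neighbors of $u$. Let $Y$ be the set of these exceptional $u$, and let $r=|Y|$. For $u\in Y$ the equation reads $zx_u=x_{\pi(u)}$, where $\pi(u)$ is a fixed in-neighbor. This is impossible for $u=u_i$, so $Y\subseteq X$. The coefficient matrix of $(x_u)_{u\in Y}$ is $zI-\Pi$, where $\Pi$ is a zero-one matrix with at most one $1$ per row. Its invertibility follows because the eigenvalues of $\Pi$ are zero or roots of unity of order at most $n$.

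*Family (ii).* Equation $u$ reads $\sum_{v\ne u}A_{uv}(x_u-x_v)=(1-z)x_u$. Keep only the edges $uv$ with $x_u\ne x_v$, and let $r$ count the resulting components contained in $N$. The coefficient matrix is a column-scaled incidence matrix restricted to the rows $N$, so its rank is $|N|-r$. Summing the equations over such a component $K$ gives $\sum_{u\in K}x_u=0$. Each $K$ meets $X$, because the edges $u_iv_i$ are kept and $d\notin N$. These conditions are therefore nontrivial and have disjoint supports.

This proves the claim. Each piece consequently has dimension at most

$$(1+|X|-r)+M-(|X|+2-r)=M-1.$$

Its projection to $A$ lies in a proper algebraic subset, as required. ∎

We can now say when the distance formula survives.

**Theorem 2.**

(a) If $A$ is regular and $d(S)=s$, then $\Sigma^*(S)$ equals (1). On a 2-connected undirected graph, this covers every $S$ with $|S|\ge2$.

(b) In family (ii), $\Sigma^*(S)$ equals (1) for all $A$ and all nonempty $S$ if and only if the graph is a tree. Otherwise, equality fails for some single sensor on a nonempty open set of weights.

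*Proof.* (a) We have $q_S=q_s=1$. In a 2-connected graph, a node other than $s$ dominates only itself.

(b) On a tree, (3) has one term, so $q_v=1$ for all $v$.

Otherwise take a cycle, a node $c$ of it nearest to $s$, and a neighbor $v$ of $c$ on it. A shortest path to $c$, followed by the long way around the cycle, reaches $v$ in more than $l(v)$ steps. Extend this path to a spanning tree, and take a matrix $A'$ of family (ii) for that tree. It lies in the closure of $\mathcal A$, and its $G_v$ vanishes at $0$ to a finite order greater than $l(v)$.

For $A\in\mathcal A$ the order is exactly $l(v)$. By Hurwitz's theorem, $G_v$ has a zero $a\in\mathbb D\setminus\{0\}$ for all $A\in\mathcal A$ near $A'$. List $a$ directly after the zeros at the origin in (4). It contributes the nonzero vector $\sqrt{1-|a|^2}(I-\bar aA)^{-1}A^{l(v)}B$, so $\Sigma^*(\{v\})$ differs from (1). ∎

### A. Optimal Solutions to GKFSP and GKFSA

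For each node $d$ and $0\le\ell<n$, let $J(d,\ell)=\operatorname{trace}\Gamma(\lambda^\ell q_d)$. This quantity is nondecreasing in $\ell$. By Theorem 1(a), it is also nondecreasing as $d$ moves down the dominator tree. For regular $A$,

$$J(S)=J\big(d(S),\zeta(S)\big). \tag{7}$$

**Remark 1.** Our algorithms use only the order of the $n^2$ real numbers $J(d,\ell)$, and their running times are stated given that order. For rational $A$, polynomial root finding and (4) give these numbers within $2^{-b}$ in time polynomial in $b$ and the input size. Taking maxima over ancestors of $d$ and smaller $\ell$ restores monotonicity without loss of accuracy. With these values, the algorithms run in polynomial bit complexity and are optimal up to an additive $2^{1-b}$.

**Theorem 3.** Let $A$ be regular.

(a) Every nonempty $S$ has a subset of at most two sensors with the same error covariance.

(b) Some optimal attack on $S$ leaves exactly $\{v\in S\cap D(d):l(v)\ge\ell\}$, for a node $d$ and some $0\le\ell\le n$.

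Hence GKFSP and GKFSA are each solved by examining $O(n^2)$ candidates.

*Proof.* (a) Choose $a\in S$ with $l(a)=\zeta(S)$, and then $b\in S$ with $d(\{a,b\})=d(S)$. Then $p_{\{a,b\}}=p_S$.

(b) Let $S'$ survive an optimal attack. If $S'=\emptyset$, take $\ell=n$. Otherwise take $d=d(S')$ and $\ell=\zeta(S')$. The stated set contains $S'$, so leaving it costs no more. It has the same nearest common dominator and distance as $S'$, and hence the same error. ∎

## IV. Solving the RGKFSP Problem

Call $S$ *$t$-resilient* if every attack within budget leaves an error of at most $t$. Define

$$T_d=\{v\in D(d):J(d,l(v))>t\},\qquad P_v=\{d:v\in T_d\}.$$

By monotonicity, $P_v$ is either empty or a path going upward from $v$ in the dominator tree.

**Lemma 2.** If $A$ is regular, then $S$ is $t$-resilient if and only if $f(S\setminus T_d)>F$ for every node $d$.

*Proof.* It suffices to show that $J(S')>t$ exactly when $S'\subseteq T_d$ for some $d$. This is clear for $S'=\emptyset$. If $S'\neq\emptyset$ and $J(S')>t$, then (7) gives $S'\subseteq T_{d(S')}$. Conversely, if $S'\subseteq T_d$ and $v$ is its nearest sensor, then $J(S')\ge J(d,l(v))>t$. ∎

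All our reductions use the following construction. Start from a tree rooted at $s$, and replace each edge by one of three undirected *links*:

- A *plain link* is an edge of weight $\tau$.
- A *triangle* with parameter $a\in(-1,0)$ is an edge of weight $\delta=\tau^2/(1-2\tau-1/a)$, in parallel with a new path of two edges of weight $\tau$.
- A *pentagon* with integer parameter $3\le u\le n$ is an edge of weight $\tau/(8u^3-4u)$, in parallel with a new path of four edges of weight $\tau$.

Here $n$ is the final number of nodes, $\kappa=1/(8n^2)$, and $0<\tau\le\kappa/(2n)$. We take $\tau=\kappa/(2n)$ unless stated otherwise. Diagonal entries complete the row sums to one. The resulting $A$ is symmetric and stochastic, and Gershgorin's theorem places its spectrum in $[1-\kappa,1]$.

**Lemma 3.** In such a network the following hold.

(a) For a node $v$ of the original tree, $l(v)$ is its depth. The zeros of $q_v$ are contributed by the links between $s$ and $v$. A triangle contributes $a$. A pentagon contributes $1/(1+\tau\omega_u)$ and its conjugate, where $\omega_u=u-2+\mathrm i\sqrt{3u^2-2}$.

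(b) The new node of a triangle has the same polynomial $q$ as the end of that link nearer to $s$.

(c) If $p$ has degree $k\le n$ and all its zeros lie in $[-\kappa,0]$, then $k-\frac14\le\operatorname{trace}\Gamma(p)\le k$.

*Proof.* (a) A path from $s$ to $v$ chooses one branch of each link on its route. Hence (3) is the product of one factor per link and the determinant for the nodes off the route. That determinant has no zeros in $\overline{\mathbb D}$. A plain link gives the factor $\lambda\tau$, and a triangle gives

$$\lambda\delta\big(1-\lambda(1-2\tau)\big)+\lambda^2\tau^2=\lambda\delta(1-\lambda/a).$$

For a pentagon, substitute $1/\lambda=1+\tau(y-2)$. Its factor becomes

$$\lambda^4\tau^4\Big(\frac{y^3-2y}{8u^3-4u}+1\Big)=\lambda^4\tau^4\,\frac{(y+2u)(y^2-2uy+4u^2-2)}{8u^3-4u}.$$

The root $y=-2u$ gives $\lambda>1$. The other two roots give the stated zeros, which lie in $\mathbb D$ because $\operatorname{Re}\omega_u>0$.

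(b) Let the triangle have ends $d$ (nearer to $s$) and $v$, and new node $m$. Row $m$ and (5) give

$$(1-\lambda A_{mm})G_m=\lambda\tau G_d(1+R_v).$$

The series $R_v$ has nonnegative coefficients, with $R_v(0)=0$ and $R_v(1)=1$. Thus $|R_v|<1$ in $\mathbb D$, and $q_m=q_d$.

(c) For $a\in[-\kappa,0]$ and $x\in[1-\kappa,1]$, we have

$$x\le\frac{x-a}{1-ax}\le1,\qquad 1-2\kappa\le\frac{1-a^2}{(1-ax)^2}\le1.$$

Hence $1-2m\kappa\le\varphi_m(x)^2\le1$. By the spectral theorem, the same bounds hold for $\|\varphi_m(A)B\|^2$. Sum over $m$ and use $\kappa k(k+1)\le\frac14$. ∎

The next theorem excludes a pseudo-polynomial-time algorithm for RGKFSP unless P = NP. It exploits the resemblance between Lemma 2 and interval packing, which is strongly NP-hard [17]. We reduce directly from the NP-complete problem Exact Cover by 3-Sets (X3C) [18].

**Theorem 4.** RGKFSP is strongly NP-hard, even when $A$ is regular and symmetric and all attack costs lie in $\{1,3\}$.

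*Proof.* Let $Y_1,\dots,Y_m$ be three-element subsets of $\{1,\dots,N\}$, and put $L=m+N+1$. On positions $0,\dots,L$, define three layers of weighted arcs:

- $(0,i)$ of weight $3$, for $1\le i\le m$;
- $(i,m+e)$ of weight $1$, for $e\in Y_i$;
- $(m+e,L)$ of weight $1$, for $1\le e\le N$.

An arc $(\alpha,\beta)$ *crosses gap* $i\in\{1,\dots,L\}$ if $\alpha<i\le\beta$.

Join nodes $d_0=s,d_1,\dots,d_L$ consecutively by triangles with parameter $-\kappa$. For each arc $(\alpha,\beta)$, attach to $d_\beta$ a path of $2L-\alpha-\beta$ plain links. Identify the arc with the end of this path.

By Lemma 3, every node $v$ has $q_v=(\lambda+\kappa)^i$, where $d_i$ is the last of $d_0,\dots,d_L$ dominating $v$. The last of these nodes dominating all of $S$ is also the last one dominating $d(S)$. Hence $A$ is regular.

The attack cost of an arc is its weight. Its placement cost is its weight times the number of gaps it does not cross. Put $F=2N-1$ and $H=2NL$, and give all other nodes $h_v=H+1$ and $f_v=1$. All numerators and denominators in the instance are polynomially bounded.

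Arc $(\alpha,\beta)$ lies at distance $2L-\alpha$. For a nonempty set $S'$ of arcs, it follows that

$$\deg p_{S'}=2L-\max_{S'}\alpha+\min_{S'}\beta.$$

Let $t=2L+\frac12$. By Lemma 3(c), $J(S')>t$ exactly when all arcs of $S'$ cross a common gap. Thus $S$ is $t$-resilient exactly when, for every gap, the arcs of $S$ not crossing it weigh at least $2N$. The left sides of these $L$ inequalities sum to $h(S)$. So $S$ is $t$-resilient and within budget exactly when all of them are equalities.

In that case, the same weight $c=f(S)-2N$ crosses every gap. Incoming and outgoing weights then agree at positions $1,\dots,L-1$, so each layer has total weight $c$. Therefore $f(S)=3c$ and $c=N$. All arcs of the last layer are chosen, so each element receives exactly one arc. Each triple uses all or none of its three outgoing arcs. The triples used form an exact cover.

Conversely, the arcs associated with an exact cover satisfy all the equalities. ∎

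### A. An Algorithm for RGKFSP with Unit Costs

We now let the adversary remove any $F$ sensors.

**Algorithm 1.**

1. Compute the distances, the dominator tree and the numbers $J(d,\ell)$.
2. For each $t$ among these numbers, in increasing order, and each $c\in\{0,\dots,n\}$ with $c+F+1\le H$:
   - Find a largest set $S$ of affordable nodes with $|S\cap T_d|\le c$ for all $d$.
   - If $|S|\ge c+F+1$, return any $c+F+1$ of its nodes.
3. Return $\emptyset$.

**Theorem 5.** Let $A$ be regular, and let $f_v=1$ for all $v$.

(a) For any placement costs, RGKFSP has an optimal solution with at most $2F+2$ sensors. This bound is sharp for every $F$.

(b) If every affordable node has $h_v=1$, then Algorithm 1 solves RGKFSP in polynomial time.

*Proof.* By Lemma 2, $S$ is $t$-resilient exactly when $|S|\ge c+F+1$, where $c=\max_d|S\cap T_d|$.

(a) If the optimal value is infinite, take $S=\emptyset$. Otherwise let $S$ be optimal, with value $t$. If $c=0$, keep any $F+1$ of its sensors.

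If $c\ge1$, order the nonempty paths $P_v$, $v\in S$, by increasing depth of their top nodes. An earlier path that meets $P_v$ contains the top node of $P_v$, so there are at most $c-1$ such paths. We can therefore color $S$ greedily with $c$ colors so that no $T_d$ contains two sensors of one color. Sensors with empty $P_v$ receive any color.

All $c$ colors are used, and $|S|-c\ge F+1$. Hence we can choose subsets $Q_1,\dots,Q_k$ of distinct color classes with $|Q_i|\ge2$ and $\sum_i(|Q_i|-1)=F+1$. Their union has $k+F+1\le2F+2$ sensors and meets each $T_d$ in at most $k$. It is therefore $t$-resilient.

For sharpness, attach to $s$ two triangles with different parameters in $[-\kappa,0)$. Attach $F+1$ leaves to the far end of each by plain links. This network is regular by Lemma 3(a)–(b). Make only the leaves affordable, at unit cost, with $H=2F+2$. By Lemma 3(c), the error is at most $2$ if sensors survive on both sides, and at least $11/4$ otherwise. All $2F+2$ leaves are thus needed.

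(b) A finite optimal value is one of the numbers $J(d,\ell)$. By the criterion above, Step 2 succeeds at $t$ exactly when some $t$-resilient set has at most $H$ nodes, and it then returns such a set.

The columns of the constraint matrix in Step 2 are the incidence vectors of the paths $P_v$. Identify each node with the dominator-tree arc entering it, adding one arc above the root. The matrix is then a network matrix, and so is totally unimodular [19, Ch. 19]. Linear programming finds the largest set in polynomial time. ∎

## V. Arbitrary Weights

Without regularity, separate branches of the network can share zeros. We use this to encode Set Cover, Clique [18] and the following problem.

**Lemma 4** ([20]; see also [21]). Given a graph and integers $H$ and $k$, it is $\Sigma_2^p$-complete to decide whether some set of at most $H$ vertices meets every clique of size $k$.

**Theorem 6.** For symmetric stochastic $A$ with a single input:

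(a) for every fixed positive integer $\gamma$, GKFSP is NP-hard to approximate within a factor $2^{n^\gamma}$;

(b) GKFSA is NP-hard;

(c) RGKFSP is $\Sigma_2^p$-hard.

*Proof.* Assign a special link to each $e\in\{1,\dots,N\}$, so that different links contribute disjoint sets of zeros. The *leg* of a set $Z\subseteq\{1,\dots,N\}$ is a chain of $N$ links starting at $s$. Its $e$th link is special if $e\in Z$, and plain otherwise. Only ends of legs will be affordable.

For a nonempty set $S$ of leg ends, Lemma 3 gives $\zeta(S)=N$. The zeros of $q_S$ are those of the elements that belong to all the corresponding sets $Z$.

(a) Take a Set Cover instance $Y_1,\dots,Y_m\subseteq\{1,\dots,N\}$ with budget $H$. Use pentagons with $u=e+2$, and build a leg of unit placement cost for the complement of each $Y_i$. If $S$ corresponds to a cover, then $p_S=\lambda^N$ and $J(S)\le N$.

Any other nonempty $S$ has a zero $a=1/(1+\tau\omega_u)$. List it first in (4). Since $\mathbf 1^TA=\mathbf 1^T$,

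$$J(S)\ge\frac{|\mathbf 1^T\varphi_1(A)B|^2}{n}=\frac{1-|a|^2}{n|1-a|^2}\ge\frac{2\operatorname{Re}\omega_u}{n\tau|\omega_u|^2}\ge\frac1{2n\tau(N+2)^2}.$$

Choose $\tau=2^{-n^\gamma}/(16n^3(N+2)^3)$, which has polynomially many bits. The lower bound then exceeds $2^{n^\gamma}(N+1)$.

(b) Take a graph with vertex set $W$ and edges $1,\dots,N$, and let $2\le k<|W|$. Use triangles with $a=-\kappa/e$. For each vertex, build the leg of the set of edges *not* incident with it. Put a sensor of attack cost $1$ at its end, and let $F=k$.

After an attack, the degree of $p$ is $N$ plus the number of edges with both ends attacked. By Lemma 3(c), the error can be made to exceed $t=N+\binom k2-\frac12$ exactly when the graph has a clique of size $k$.

(c) In the construction for (b), give these sensors placement cost $0$. Add a second copy of every leg, with placement cost $1$ and attack cost $k+1$. Additional sensors never increase the error, so the designer may take all the free ones.

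What remains is to choose at most $H$ vertices to receive a sensor that cannot be removed. The adversary can exceed $t$ exactly when some clique of size $k$ avoids those vertices. Lemma 4 completes the proof. ∎

## VI. Noisy Sensor Measurement Case

There are finitely many sensor sets. By Lemma 1, the solutions in Theorems 3 and 5 therefore have vanishing suboptimality for $V=\varepsilon I$ as $\varepsilon\downarrow0$.

The nearest-sensor rule lacks this property. In Example 1, choosing $j$ instead of $v_2$ leaves a gap tending to $\frac{3m}4-\frac{10}9$. The bound in [1, Thm. 6] does not apply there, because the filter associated with (1) is unstable.

The next result shows that hardness also persists at positive noise levels. Its proof is in the appendix.

**Theorem 7.** Let $A$ be rational with encoding length $b$. If the polynomials $\chi G_j$, $j\in S$, have no common zero on the unit circle, then

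$$J(S)\le\operatorname{trace}\Sigma^*_\varepsilon(S)\le J(S)+2^{\operatorname{poly}(b)}\varepsilon.$$

Consequently, Theorem 6 holds for $V=\varepsilon I$ when a rational $\varepsilon>0$ is part of the input. So does Theorem 4, with ordinary in place of strong NP-hardness.

## VII. Conclusion

We determined how the placement of nearly perfect sensors affects Kalman filtering in a single-input diffusion network. For almost all weights, the distance rule must be supplemented by one node of the dominator tree. This gives sharp sensor counts and efficient algorithms, although resilient placement with general costs is strongly NP-hard. For arbitrary weights, all three problems are hard.

Our reductions transfer to noisy sensors only for exponentially small noise, so they do not settle the case of a fixed signal-to-noise ratio. We also leave open RGKFSP for regular $A$ with unit attack costs and arbitrary placement costs, for which Theorem 5(a) gives time $n^{2F+O(1)}$.

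## Appendix

### Proof of Lemma 1

Write $p=p_S$, and fix $c\in\mathbb R^n$. We work with real power series and the pairing $\langle g,\psi\rangle=\sum_mg_m\psi_m$. We use the following standard facts [16].

- The space $\mathcal K_p$ is invariant under the backward shift, and its elements have geometrically decaying coefficients.
- For $\psi\in\mathcal K_p$ and $g$ analytic in $\mathbb D$, $\langle g,\psi\rangle$ is a combination of values and derivatives of $g$ at the zeros of $p$. It vanishes if $g/p$ is analytic in $\mathbb D$.
- The polynomial multiples of a polynomial without zeros in $\mathbb D$ are dense in $\mathcal H^2$ (Beurling's theorem).

By (4), $c^T\Gamma(p)c$ is the maximum of $(c^T\psi(A)B)^2=\langle c^TG,\psi\rangle^2$ over $\psi\in\mathcal K_p$ with $\|\psi\|\le1$.

*Lower bound.* Take such a $\psi$, and let $\psi^{(i)}$ be its $i$th backward shift. For $0\le t\le k$, the states $\xi[t]=\psi^{(k-t)}(A)B$ form a trajectory of (2) with inputs $\psi_{k-1-t}$. This trajectory is invisible to the sensors, since $\xi_j[t]=\langle G_j,\psi^{(k-t)}\rangle=0$ for $j\in S$.

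The error of any affine estimator of $c^Tx[k]$ is $\alpha^Tx[0]+\sum_{t<k}\beta_tw[t]$, plus a constant and sensor-noise terms. Evaluating this linear form on the invisible trajectory gives

$$\alpha^T\xi[0]+\sum_{t<k}\beta_t\psi_{k-1-t}=c^T\psi(A)B.$$

For $\Pi_0\succ0$ and any $V$, the Cauchy–Schwarz inequality now yields

$$(c^T\psi(A)B)^2\le c^T\Sigma_{k/k}c\,\big(\xi[0]^T\Pi_0^{-1}\xi[0]+1\big).$$

As $k\to\infty$, $\xi[0]=\psi^{(k)}(A)B\to0$. Hence $\liminf_kc^T\Sigma_{k/k}c\ge c^T\Gamma(p)c$.

*Upper bound.* Let $V=\varepsilon I$ with $\varepsilon\ge0$. Fix $j\in S$, and use the stable matrix $A_0=A-A\mathbf e_j\mathbf e_j^T$ in the observer

$$\hat x[k+1]=A_0\hat x[k]+A\mathbf e_jy_j[k].$$

Put $g_0=c^T(I-\lambda A_0)^{-1}B$ and $g_1=c^T(I-\lambda A_0)^{-1}A\mathbf e_j$. Then $c^TG=g_0+\lambda g_1G_j$, so $g_0$ and $c^TG$ have the same pairing with $\mathcal K_p$. Therefore

$$\operatorname{dist}(g_0,p\mathcal H^2)^2=c^T\Gamma(p)c. \tag{8}$$

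Let $N_i=\chi G_i$, and read $\lambda$ as the unit delay. The Cayley–Hamilton theorem gives $\chi y_i[k]=N_iw[k-1]+\chi v_i[k]$ for $k\ge n$. For polynomials $r_i$, consider the estimator $c^T\hat x[k]+\sum_{i\in S}r_i\chi y_i[k]$. Its limiting mean square error is at most

$$\Big\|g_0-\sum_ir_iN_i\Big\|^2+\varepsilon\Big(\|g_1\|+\sum_i\|r_i\chi\|\Big)^2. \tag{9}$$

The Kalman filter does at least as well.

The sums $\sum_ir_iN_i$ are exactly the polynomial multiples of the monic greatest common divisor $g$ of the $N_i$. Since $g/p$ has no zeros in $\mathbb D$, they are dense in $p\mathcal H^2$. Choose the $r_i$ so that the first term of (9) is arbitrarily close to (8). Then set $\varepsilon=0$, or let $\varepsilon\downarrow0$. Together with the lower bound, this proves both claims, since $c$ was arbitrary. ∎

### Proof of Theorem 7

The lower bound was proved above. By continuity, (9) bounds $c^T\Sigma^*_\varepsilon(S)c$ for all $r_i\in\mathcal H^2$.

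Choose rational polynomials $\rho_i$ of degree less than $n$ with $\sum_i\rho_iN_i=g$. Let $Q$ be the projection of $g_0$ onto $p\mathcal H^2$, and take $r_i=\rho_iQ/g$. These functions lie in $\mathcal H^2$ because $g/p$ has no zeros in $\overline{\mathbb D}$. The first term of (9) now equals (8), and

$$\|r_i\chi\|\le\|g_0\|\,\frac{\max_{|\lambda|=1}|\rho_i\chi|}{\min_{|\lambda|=1}|g|}.$$

Let $c$ be a coordinate vector. The $\rho_i$ solve a rational linear system of polynomial size, and $\|g_0\|^2$ and $\|g_1\|^2$ are given by rational Lyapunov equations. All these quantities can thus be bounded by $2^{\operatorname{poly}(b)}$.

For each zero $a$ of $g$, the number $a\bar a-1$ is nonzero and algebraic, with degree at most $n^2$ and logarithmic height $\operatorname{poly}(b)$. Liouville's inequality gives $\big||a|-1\big|\ge2^{-\operatorname{poly}(b)}$, and hence $\min_{|\lambda|=1}|g|\ge2^{-\operatorname{poly}(b)}$. Summing (9) over the coordinate vectors proves the upper bound.

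By the proof of Lemma 3(a), no affordable sensor in our reductions has a zero of $\chi G_j$ on the unit circle. An $\varepsilon$ with polynomially many bits therefore changes every relevant finite error by less than $1/8$. This preserves all the gaps used in Theorems 4 and 6. ∎
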